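# Fewer than $\sqrt n$ Newton steps for monotone linear complementarity problems with sufficiently noisy right-hand sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that factor one matrix and then take cheap steps reach low accuracy quickly, whereas the standard bound for reaching high accuracy by interior-point methods is about $\sqrt n$ Newton steps. We show that, on noisy data, a combination of the two improves this exponent. Consider a monotone linear complementarity problem of order $n$ whose matrix is arbitrary of norm at most 1 and whose constant vector carries independent Gaussian noise of standard deviation $\sigma$. Let $\sqrt n\le R/\sigma\le n^{3/4}$. With high probability, if there is a solution of norm at most $R$, then our method finds it exactly in $\tilde O((nR/\sigma)^{2/7})$ rounds of real matrix arithmetic. This is $\tilde O(n^{3/7})$ when $R/\sigma=O(\sqrt n)$, and it is polynomially below $\sqrt n$ whenever $R/\sigma\le n^{3/4-c}$ for a fixed $c>0$. The same bound holds for linear programs with a fixed constraint matrix of norm at most 1 and noisy right-hand side and cost. For symmetric complementarity problems it improves to $\tilde O((nR/\sigma)^{1/4})$.

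**Key words.** Complementarity – Linear programming – Interior-point method – Smoothed analysis – Lewis weights – Warm start

## 1. Introduction

The subject of this paper is the system

$$x\ge0,\quad y\ge0,\quad \langle x,y\rangle=0,\qquad x=F(\zeta),\quad y=G(\zeta),\tag{1}$$

where $F,G:\mathbb R^n\to\mathbb R^n$ are affine, $(F,G)$ is injective, and $\langle F(\zeta)-F(\xi),G(\zeta)-G(\xi)\rangle\ge0$ for all $\zeta,\xi$. It is the monotone affine case, with one-dimensional cone blocks, of the problem studied by Chen and Tseng [4].

Under these assumptions $F+G$ is bijective and $F-G=C(F+G)+r$ for a vector $r$ and a matrix $C$ with $\|C\|\le1$. In terms of $z=x-y$, (1) becomes

$$z=C|z|+r,\tag{2}$$

and a solution has $\|z\|=\|(x,y)\|$.

One special case is the monotone linear complementarity problem (LCP), in which $y=Mx+q$ with $M+M^T\succeq0$. Here

$$C=(I-M)(I+M)^{-1},\qquad r=-2(I+M)^{-1}q.\tag{3}$$

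Another is the optimality system of the linear program (LP)

$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0,\tag{4}$$

where $A\in\mathbb R^{m\times n}$ has full row rank and $y$ is the dual slack. With $Q=I-A^T(AA^T)^{-1}A$, the parametrization [4, (7)] gives

$$C=2Q-I,\qquad r=2A^T(AA^T)^{-1}b-2Qc.\tag{5}$$

Interior-point methods solve LP and monotone LCP in $O(\sqrt n)$ Newton steps per digit of accuracy [10, 16]. For LP, Lee and Sidford [11] replaced $\sqrt n$ by $\sqrt m$, up to logarithms. Exponents below $1/2$ are known for structured matrices, such as those of unit-capacity flow problems [13] and symmetric M-matrices [19].

Probabilistic and smoothed analyses of interior-point methods [8, 17, 21] bound the number of digits needed, but retain the factor $\sqrt n$. The smaller "anticipated" bounds in [14] are heuristic. For first-order methods, polynomial bounds at high accuracy have been obtained when the matrix itself is random [1, 20].

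Chen and Tseng proposed to factor $AA^T$ once and then minimize a merit function by inexpensive steps. In their tests this could compete with an interior-point code at low accuracy, though not at high accuracy, and they suggested combining it with Newton-type methods. Can a cheap first phase provably lower the exponent in the number of Newton steps?

We show that it can, for every matrix $C$, provided that $r$ is sufficiently noisy. A *round* will mean a bounded number of multiplications and inversions of matrices of order $O(n)$, together with componentwise operations, in exact real arithmetic. One interior-point iteration is one round. Suppose that $r$ is Gaussian with covariance at least $\sigma^2I$ and that $\sqrt n\le R/\sigma\le n^{3/4}$. We give a method which, with high probability, finds an exact solution in

$$\tilde O\big((nR/\sigma)^{2/7}\big)$$

rounds whenever a solution of norm at most $R$ exists; see Proposition 3. The count includes both phases. The noise may thus be as small as $n^{-1/4+c}$ times the root mean square entry of the solution, and the exponent is still below $1/2$. We know of no earlier bound with such an exponent that allows an arbitrary matrix. Corollary 2 treats box-constrained problems, where no assumption on the solution is needed.

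In the first phase we replace merit function minimization by a damped form of the Peaceman–Rachford iteration [12], which also needs just one factorization. It yields a complementary basis that is wrong in few positions. The second phase follows a weighted path whose barrier is attached to this basis. The total weight of the barrier is controlled by a determinant that sums over all basis exchanges, and a Gaussian change of variables bounds this determinant independently of $C$.

Several tools are borrowed. Barriers built from Lewis weights, and the mixed-norm estimate in Lemma 4, come from Lee and Sidford [11], following Vaidya [18]. Changing variables basis by basis is standard in smoothed analysis [17], and perturbations of $b$ and $c$ alone were used for the simplex method in [2]. Replacing the complementarity corner by a hyperbola-like curve is the device of smoothing methods [3], and regularized central paths appear in [22]. What is new here is the determinant estimate, the barrier attached to a basis, and the bound on its weight along the path.

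Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\mathbf 1$ is the vector of ones. Products, quotients, powers and absolute values of vectors are componentwise. The *signature* of a vector $z$ without zero components is $\operatorname{Diag}(\operatorname{sign}z)$. We fix $n\ge2$ and a failure probability $\delta\in(0,1/2]$, and set

$$L:=\lceil\ln(n/\delta)\rceil\ge2.$$

Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ hides a fixed power of $L$.

## 2. A determinant polynomial and a damped equation

For $\|C\|\le1$ and $a,b\in\mathbb R^n_+$, let

$$P_C(a,b):=\det\big(\operatorname{Diag}(a+b)-C\operatorname{Diag}(a-b)\big).$$

The following facts will be used repeatedly.

**Property 1.** Let $\|C\|\le1$ and $0<\eta\le1$.

(a) $P_C(a,b)=\sum_{J\subseteq\{1,\dots,n\}}c_J\prod_{i\notin J}a_i\prod_{i\in J}b_i$ with all $c_J\ge0$. Hence, if $(a_i,b_i)\le t_i(a_i',b_i')$ for all $i$, then $P_C(a,b)\le P_C(a',b')\prod_it_i$.

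(b) For a signature $S$, we have $P_{SC}(a,b)=\det(\operatorname{Diag}(a+b)-C\operatorname{Diag}(a-b)S)$. Thus $P_{SC}$ is $P_C$ with $a_i$ and $b_i$ exchanged wherever $S_{ii}=-1$.

(c) With $\lambda=\eta/(2-\eta)$, we have $P_{(1-\eta)C}(a,b)=(1-\eta/2)^nP_C(a+\lambda b,\,b+\lambda a)$.

(d) If $u-v=C\big((1-\eta)(u+v)+\eta\xi\big)$, then $4\langle u,v\rangle\ge\eta(\|u+v\|^2-\|\xi\|^2)$.

*Proof.* Column $i$ of the matrix is linear in $(a_i,b_i)$. Each $c_J$ has the form $\det(I-CS)$ with $\|CS\|\le1$, and so is nonnegative. This gives (a). Conjugation by $S$ gives (b), and substitution gives (c). For (d), use $4\langle u,v\rangle=\|u+v\|^2-\|u-v\|^2$ and the convexity of $\|\cdot\|^2$. ∎

We call a solution $z$ of (2) *regular* if it has no zero component and its signature $S$ satisfies $\det(I-CS)=P_{SC}(\mathbf 1,0)>0$. A regular solution is determined by its signature, since $z=(I-CS)^{-1}r$. For such $z$ and $s>0$, define

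$$\Phi_s(z):=\ln\frac{P_{SC}\big(\mathbf 1,\ s^2/(|z|+s\mathbf 1)^2\big)}{P_{SC}(\mathbf 1,0)}.$$

For $0<\eta_0\le1$, the *damped equation*

$$z=(1-\eta_0)C|z|+r\tag{6}$$

has a unique solution $\hat z$ by the contraction principle. Regularity and $\Phi_s$ are defined for $\hat z$ with $(1-\eta_0)C$ in place of $C$.

**Lemma 1.** *If $z^*$ solves (2) and $\|z^*\|\le R$, then*

$$\|\hat z-z^*\|\le R,\qquad \sum_{i:\ \hat z_iz_i^*<0}|\hat z_iz_i^*|\le\eta_0R^2/4.$$

*Proof.* We have $\hat z-z^*=C\big((1-\eta_0)(|\hat z|-|z^*|)-\eta_0|z^*|\big)$. Taking norms gives the first bound. Let $(\hat x,\hat y)$ and $(x^*,y^*)$ be the positive and negative parts of $\hat z$ and $z^*$. Property 1(d) gives $4\langle\hat x-x^*,\hat y-y^*\rangle\ge-\eta_0R^2$, which is the second bound. ∎

## 3. Solutions of randomly perturbed problems

In this section we show that noise in $r$ makes $\Phi_s$ small and keeps most components of a solution away from zero. Both facts come from one change of variables.

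**Lemma 2.** *Let $\|C\|\le1$ and $r=\bar r+g$, where $\bar r$ is fixed and $g$ is standard Gaussian. Almost surely every solution of (2) is regular. For any $s,\ell,\delta'>0$, with probability at least $1-\delta'$ every solution $z$ satisfies*

$$\max\Big\{\Phi_s(z),\ \#\{i:|z_i|<s/\ell\}\ln(1+\ell)\Big\}\le\ln\frac1{\delta'}+5s\sqrt n\,\|g\|+13ns^2.$$

*Proof.* Let $H_0(z)=z-C|z|$. It maps the coordinate hyperplanes, and the orthants on which it is singular, into finitely many proper subspaces. This proves the first assertion.

For $t\ge0$, put

$$\varphi_1(t)=t+s+\min\{\ell t,s\},\qquad \varphi_2(t)=s^2/(t+s).$$

Let $(x_i,y_i)=(\varphi_1(|z_i|),\varphi_2(|z_i|))$ if $z_i\ge0$, and exchange the two values if $z_i<0$. Then $x_i$ is strictly increasing in $z_i$ and $y_i$ is strictly decreasing. Define

$$H(z)=x-y-C(x+y).$$

If $H(z)=H(z')$, then $\|C\|\le1$ gives $\langle x-x',y-y'\rangle\ge0$, which forces $z=z'$. So $H$ is injective. Moreover, $d(z):=H(z)-H_0(z)$ satisfies $\|d(z)\|\le5s\sqrt n$.

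Outside finitely many hyperplanes, $H$ is smooth and Property 1(b) gives

$$\det H'(z)=P_{SC}\big(\varphi_1'(|z|),-\varphi_2'(|z|)\big),$$

where $S$ is the signature of $z$. By Property 1(a), the ratio $X(z):=\det H'(z)/\det(I-CS)$ is at least the exponential of the maximum in the statement.

Let $\gamma$ be the standard Gaussian density. We use the injectivity of $H$, and then substitute $r=H_0(z)$ on each nonsingular orthant:

$$1\ge\int\gamma(H(z)-\bar r)\det H'(z)\,dz\ge\mathbb E\sum_{z:\ H_0(z)=r}X(z)\exp\Big(-\langle g,d(z)\rangle-\tfrac12\|d(z)\|^2\Big).$$

By Markov's inequality, the sum is at most $1/\delta'$ with probability at least $1-\delta'$. Take logarithms of its terms. ∎

Applying Lemma 2 at two scales yields all the probabilistic information we need.

**Proposition 1.** *Let $r$ be Gaussian with covariance at least $I$. Let $0<\eta_0\le1$, $1\le k\le n$ and $s=k/n$. With probability at least $1-\delta$, every solution $z$ of (2) or (6) is regular and satisfies*

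$$\min_i|z_i|\ge\tau:=e^{-17L},\qquad \#\{i:|z_i|<14s\}=O(kL),\qquad \Phi_{14s}(z)=O(kL).\tag{7}$$

*Proof.* Write $r=\bar r+g$ with $g$ standard Gaussian and independent of $\bar r$, and condition on $\bar r$. Put $\delta'=\delta/5$, so that $\ln(1/\delta')\le2L$. By Gaussian concentration, $\|g\|\le\sqrt n+2\sqrt L\le2L\sqrt n$ with probability at least $1-\delta'$.

Apply Lemma 2 twice to each equation. At scale $14s$ with $\ell=1$, it gives the last two bounds. At scale $1/n$ with $\ell=e^{16L}$, its right-hand side is at most $16L<\ln(1+\ell)$. Hence no component has absolute value below $1/(n\ell)\ge\tau$. ∎

## 4. A barrier attached to a basis

In this section $s>0$, $0<\eta_0\le1$, and $D$ is a matrix with $\|D\|\le1-\eta_0$. Put

$$T:=(I-D)^{-1}(I+D),\qquad \alpha:=1-1/L.$$

We first recall the facts on Lewis weights that we use.

**Property 2.** Let $N$ be a $3n\times2n$ matrix of full column rank with nonzero rows $N_j$.

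(a) There is a unique $w>0$ such that, with $W=\operatorname{Diag}(w)$,

$$w_j=w_j^\alpha N_j(N^TW^\alpha N)^{-1}N_j^T\quad\text{for all }j.\tag{8}$$

These are the $\ell_{2L}$ Lewis weights of $N$; see [6, 11].

(b) They can be computed to relative accuracy $\epsilon$ by $O(L^3\ln(nL/\epsilon))$ evaluations of the leverage scores of row scalings of $N$ [9]. Each evaluation is one round.

By (8), $w$ is the diagonal of the orthogonal projection onto the range of $W^{\alpha/2}N$. Thus $w_j\le1$ and $\sum_jw_j=2n$. Equation (8) also says that $w$ is a stationary point, and hence a maximizer, of the concave function $\ln\det(N^TW^\alpha N)-\alpha\sum_jw_j$.

For $u>0$ and $U=\operatorname{Diag}(u)$, define

$$Z(u):=\big[\,s^2U^{-1}TU^{-1}\quad s\sqrt{\eta_0}\,U^{-1}(I-D)^{-1}\big],\qquad N(u):=\begin{bmatrix}Z(u)\\ I_{2n}\end{bmatrix},$$

$$V(u):=\frac12\max_{w>0}\Big\{\ln\det\big(N(u)^TW^\alpha N(u)\big)-\alpha\Big(\sum_jw_j-2n\Big)\Big\}.$$

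Our barrier is $\Psi(u):=V(u)-\frac1n\sum_i\ln u_i$. With $w$ the Lewis weights of $N(u)$, its *weights* are

$$\omega_i(u):=\frac1n+w_i+1-w_{n+i}\in\Big[\frac1n,3\Big],\qquad i=1,\dots,n.$$

We write $\Omega=\operatorname{Diag}(\omega(u))$, $\|h\|_u=\|\Omega^{1/2}h\|$ and $\|h\|_u^*=\|\Omega^{-1/2}h\|$.

The first lemma bounds $V$ by the polynomial of Section 2. It also shows that the weights, although they may be as small as $1/n$, control relative changes in $u$.

**Lemma 3.** *Let $u>0$.*

(a) $0\le V(u)\le\ln\big(P_D(\mathbf 1,s^2/u^2)/P_D(\mathbf 1,0)\big)$.

(b) *For any $\Delta u,\Delta v\in\mathbb R^n$, put $h=\Delta u/u$ and $d=\Delta u-\Delta v-D(\Delta u+\Delta v)$. Then*

$$\|h\|_\infty^2\le3\|h\|_u^2+\frac{\|u\,\Delta v\|^2}{s^4}+\frac{\|d\|^2}{s^2\eta_0}.$$

*Proof.* (a) Letting $w\to(0,\mathbf 1,\mathbf 1)$ in the definition gives $V\ge0$. Since the maximizer has $w_j\le1$ and $\sum_jw_j=2n$, we have $2V\le\ln\det(I+ZZ^T)$. Now

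$$T+T^T=2(I-D)^{-1}(I-DD^T)(I-D)^{-T}\succeq\eta_0(I-D)^{-1}(I-D)^{-T}.$$

With $\tilde T=s^2U^{-1}TU^{-1}$, it follows that $I+ZZ^T\preceq(I+\tilde T)(I+\tilde T)^T$. Finally,

$$\det(I+\tilde T)=\det(I+s^2TU^{-2})=P_D(\mathbf 1,s^2/u^2)/P_D(\mathbf 1,0).$$

(b) Since $\Delta u=T\Delta v+(I-D)^{-1}d$, the vector $\xi=\big(h,\ u\Delta v/s^2,\ d/(s\sqrt{\eta_0})\big)$ lies in the range of $N(u)$. By (8) and the Cauchy–Schwarz inequality,

$$\xi_j^2\le w_j^{1-\alpha}\sum_lw_l^\alpha\xi_l^2\le\sum_lw_l^\alpha\xi_l^2.$$

For $l>n$ use $w_l\le1$. For $l\le n$ use $w_l^\alpha\le n^{1/L}\max\{w_l,1/n\}\le3\omega_l$. ∎

The next lemma gives the derivatives of the barrier, by the method of [11].

**Lemma 4.** (a) *$V$ is a smooth convex function of $\ln u$, with gradient $\frac1n\mathbf 1-\omega(u)$ in that variable. Moreover,*

$$u\,\nabla\Psi(u)=-\omega(u),\qquad \Omega\preceq U\nabla^2\Psi(u)U\preceq5L\,\Omega.$$

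(b) *If $\epsilon:=\|h\|_\infty+\|h\|_u\le1/(32L^2)$, then for all $i$ and all $t\in[0,1]$,*

$$\big|\ln\omega_i(u+tuh)-\ln\omega_i(u)\big|\le32L^2\epsilon.$$

*Proof.* Let $\Pi$ be the projection onto the range of $W^{\alpha/2}N(u)$, and let $\Lambda=W-(\Pi_{jl}^2)_{j,l}$. This is a graph Laplacian with diagonal entries $w_j(1-w_j)$. Hence

$$0\preceq\Lambda\preceq W,\qquad \xi^T\Lambda\xi\le2\sum_jw_j(1-w_j)\xi_j^2,\qquad |(\Lambda\xi)_j|\le2w_j(1-w_j)\|\xi\|_\infty.\tag{9}$$

The derivative of the leverage scores with respect to the logarithms of the row scalings is $2\Lambda$. Also,

$$N(u)=\operatorname{Diag}(1/u,u,\mathbf 1)\,N(\mathbf 1)\operatorname{Diag}(1/u,\mathbf 1).\tag{10}$$

Move $\ln u$ in a direction $h$, and put $\xi=(-h,h,0)$. By (9), $\xi^T\Lambda\xi\le2\|h\|_u^2$. Differentiating (8), and writing the derivative of $w$ as $\dot w=2Wp$, gives

$$Wp=\Lambda(\xi+\alpha p).\tag{11}$$

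With $\Gamma=W^{-1/2}\Lambda W^{-1/2}$, which satisfies $0\preceq\Gamma\preceq I$, this reads

$$W^{1/2}p=(I-\alpha\Gamma)^{-1}\Gamma W^{1/2}\xi.\tag{12}$$

The invertibility of $I-\alpha\Gamma$ and the implicit function theorem show that $w$ is smooth in $u$, which justifies the differentiation.

(a) By (10) and the stationarity of $w$, we have $\partial V/\partial\ln u_i=-w_i+w_{n+i}-1$. The second derivative of $V$ in the direction $h$ is therefore $\langle\xi,\dot w\rangle$. By (12), it lies between $0$ and $2L\,\xi^T\Lambda\xi\le4L\|h\|_u^2$. The matrix $U\nabla^2\Psi U$ is $\Omega$ plus this Hessian.

(b) By (12), $\|W^{1/2}p\|\le\sqrt2L\|h\|_u$. Since $\sum_l\Pi_{jl}^2=w_j$ and $\Pi_{jl}^2\le w_jw_l$, the Cauchy–Schwarz inequality gives

$$\Big|\sum_l\Pi_{jl}^2p_l\Big|\le w_j\|W^{1/2}p\|.$$

Then (9) and (11) yield $\|p\|_\infty\le2\|h\|_\infty+\alpha\|p\|_\infty+\sqrt2L\|h\|_u$. Consequently,

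$$\|\xi+\alpha p\|_\infty\le2L^2(\|h\|_\infty+\|h\|_u).$$

Applying the last bound in (9) to $\dot w=2\Lambda(\xi+\alpha p)$, we obtain

$$|\dot\omega_i|\le8L^2\,\omega_i\,(\|h\|_\infty+\|h\|_u).$$

Along $u+tuh$, the velocity of $\ln u$ is at most $2|h|$ componentwise. As long as the weights stay below $4\omega(u)$, their logarithms thus move at speed at most $32L^2\epsilon\le1<\ln4$. This persists up to $t=1$. ∎

## 5. A weighted path and its total weight

We now fix $\sqrt n\le R\le n$ and $1\le k\le n$, and set

$$s:=k/n,\qquad \eta_0:=ks^2/R^2.\tag{13}$$

Then $n^{-4}\le\eta_0\le k/n$. In this section we assume that (2) has a solution $z^*$ with $\|z^*\|\le R$, and that $z^*$ and $\hat z$ are regular and satisfy (7).

Let $S$ be the signature of $\hat z$. Put $B=SC$, and use the barrier of Section 4 with $D=(1-\eta_0)B$. Let $\hat u=|\hat z|$, and let $u^*,v^*$ be the positive and negative parts of $Sz^*$. Then

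$$\hat u=(1-\eta_0)B\hat u+Sr,\qquad u^*-v^*=B(u^*+v^*)+Sr.\tag{14}$$

The set $J:=\{i:v_i^*>0\}$ consists of the positions where $\hat z$ has the wrong sign. Lemma 1 gives $\langle\hat u,v^*\rangle\le ks^2/4$, so (7) implies

$$|J|=O(kL).\tag{15}$$

We call $(u,v)$ *$\eta$-feasible* if $u>0$ and

$$u-v=(1-\eta)B(u+v)+Sr.$$

Its proximity at $\mu>0$ is

$$\theta(u,v,\mu):=\|uv/\mu-\omega(u)\|_u^*.$$

An $\eta$-feasible pair with $\theta(u,v,\mu)=0$ is a *center* for $(\eta,\mu)$. All parameter pairs below lie on one of two legs:

$$\text{(I)}\quad \eta=\eta_0,\ \ 0<\mu\le s^2;\qquad\qquad\text{(II)}\quad \eta=\eta_0\mu/s^2,\ \ 0<\mu\le s^2.$$

On both legs, $\eta\le\eta_0$ and $\mu/\eta\le s^2/\eta_0$.

Let $\kappa:=5L$. A *step* from an $\eta$-feasible pair $(u,v)$ to parameters $(\eta_+,\mu_+)$ is a solution $(\Delta u,\Delta v)$ of

$$\begin{aligned}\Delta u-\Delta v&=B\big((1-\eta_+)(\Delta u+\Delta v)+(\eta-\eta_+)(u+v)\big),\\ u(v+\Delta v)/\mu_+&=\omega(u)(\mathbf 1-\kappa h)+\rho,\qquad h:=\Delta u/u.\end{aligned}\tag{16}$$

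This is Newton's method with the scaled Hessian replaced by its diagonal upper bound $\kappa\Omega$. The vector $\rho$ accounts for errors in computing $\omega(u)$. By Property 1(d), the homogeneous system has only the zero solution. So (16) is uniquely solvable, and this remains true if $\omega(u)$ is replaced by any positive vector.

**Lemma 5.** *For a step (16), put*

$$\nu:=\frac{|\eta-\eta_+|\,\|u+v\|}{2\sqrt{\eta_+\mu_+}},\qquad \epsilon:=\theta(u,v,\mu_+)+\|\rho\|_u^*+\sqrt\kappa\,\nu.$$

(a) *We have $\kappa\|h\|_u\le\epsilon$, $\ \|h\|_\infty\le6\epsilon$, and $\|\Delta u+\Delta v\|\le2\epsilon\sqrt{\mu_+/\eta_+}$.*

(b) *Let $\theta_0:=c_1/L^3$, where $c_1>0$ is a sufficiently small absolute constant. If $\epsilon\le2\theta_0$, then $(u_+,v_+)=(u+\Delta u,v+\Delta v)$ is $\eta_+$-feasible and*

$$\theta(u_+,v_+,\mu_+)\le\Big(1-\frac1{2\kappa}\Big)\epsilon+2\|\rho\|_u^*.$$

*Proof.* (a) Put $f=u\Delta v/\mu_+$ and $E^2=\eta_+\|\Delta u+\Delta v\|^2/(4\mu_+)$. The first equation in (16) and Property 1(d) give $\langle h,f\rangle\ge E^2-\nu^2$. The second equation gives $\|f+\kappa\Omega h\|_u^*\le\epsilon-\sqrt\kappa\,\nu$. Therefore

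$$\kappa\|h\|_u^2+E^2\le(\epsilon-\sqrt\kappa\,\nu)\|h\|_u+\nu^2.$$

It follows that $\kappa\|h\|_u\le\epsilon$ and $E\le\epsilon$. This proves the first and third bounds. It also gives $\|f\|_u^*\le2\epsilon$, so that $\|u\Delta v\|^2/s^4\le\|f\|^2\le12\epsilon^2$.

The vector $d$ of Lemma 3(b) equals

$$d=B\big((\eta_0-\eta_+)(\Delta u+\Delta v)+(\eta-\eta_+)(u+v)\big).$$

Hence $\|d\|\le2\eta_0\sqrt{\mu_+/\eta_+}\,(E+\nu)\le4\epsilon s\sqrt{\eta_0}$. Lemma 3(b) now gives $\|h\|_\infty\le6\epsilon$.

(b) Since $\|h\|_\infty<1$, the new pair is $\eta_+$-feasible. Let

$$\bar H=\int_0^1U\nabla^2\Psi(u+t\Delta u)U\,dt.$$

By (a) and Lemma 4,

$$(1-O(L^2\epsilon))\,\Omega\preceq\bar H\preceq\kappa(1+O(L^2\epsilon))\,\Omega.$$

Using $U\nabla\Psi(u_+)=-\omega(u)+\bar Hh$ and (16), we find

$$u_+v_+/\mu_+-\omega(u_+)=(\mathbf 1+h)\big((\bar H-\kappa\Omega)h+\rho\big).$$

For small $c_1$, we have

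$$\|(\bar H-\kappa\Omega)h\|_u^*\le(\kappa-1+O(L^2\epsilon))\|h\|_u.$$

Multiplying by $\mathbf 1+h$ and passing to the norm at $u_+$ costs a factor $1+O(L^2\epsilon)$. Since $\|h\|_u\le\epsilon/\kappa$ and $L^2\epsilon\le10c_1/\kappa$, the claim follows. ∎

Repeating the step with fixed parameters shows that a pair of small proximity is close to a center. We decrease $c_1$ if necessary.

**Lemma 6.** *If $(u,v)$ is $\eta$-feasible and $\theta(u,v,\mu)\le\theta_0$, then there is a center $(\bar u,\bar v)$ for $(\eta,\mu)$ with*

$$\bar u/2\le u\le2\bar u,\qquad \omega(u)\le2\omega(\bar u),\qquad \|u+v-\bar u-\bar v\|\le\sqrt{\mu/\eta}.$$

*Proof.* Iterate (16) with $(\eta_+,\mu_+)=(\eta,\mu)$ and $\rho=0$. By Lemma 5(b), the proximities decrease geometrically and their sum is at most $2\kappa\theta_0=10c_1/L^2$. By Lemmas 5(a) and 4(b), the total variations of each $\ln u_i$, of each $\ln\omega_i$, and of $\sqrt{\eta/\mu}\,(u+v)$ are $O(c_1)$. The iterates therefore converge to a center with the stated properties. ∎

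It remains to bound the total weight at a center. We first bound $V$ along the segment from $\hat u$ to $u^*$.

**Lemma 7.** *For $0<t\le1$, the point $u^\circ=t\hat u+(1-t)u^*$ satisfies*

$$V(u^\circ/3)=O\big(kL(L+\ln(1/t))\big).$$

*Proof.* Put $\beta=9s^2/(u^\circ)^2$ and $L'=L+\ln(1/t)$. Since $u_i^\circ\ge t\tau$, we have $\beta_i\le e^{O(L')}$. By Lemma 3(a), it suffices to bound

$$\Theta:=\ln\big(P_D(\mathbf 1,\beta)/P_D(\mathbf 1,0)\big).$$

Case (1): $t\ge1/2$. Let $b=(14s)^2/(\hat u+14s\mathbf 1)^2$. Then $b_i\ge n^{-O(1)}$, because $\|\hat u\|\le2R$. If $\hat u_i\ge14s$, then

$$\beta_i\le36s^2/\hat u_i^2\le b_i.$$

By (7), only $O(kL)$ other indices exist. Property 1(a) gives $\Theta\le\Phi_{14s}(\hat z)+O(kLL')=O(kLL')$.

Case (2): $t<1/2$. Let $\lambda=\eta_0/(2-\eta_0)\in[\eta_0/2,\eta_0]$. By Property 1(c),

$$e^\Theta=\frac{P_B(\mathbf 1+\lambda\beta,\ \beta+\lambda\mathbf 1)}{P_B(\mathbf 1,\lambda\mathbf 1)}.$$

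The denominator is at least $c_J\lambda^{|J|}$, where $c_J$ is the coefficient of $P_B$ indexed by the set $J$ of wrong signs.

Let $b=(14s)^2/(|z^*|+14s\mathbf 1)^2$, so again $b_i\ge n^{-O(1)}$. Put $(a_i^*,b_i^*)=(1,b_i)$ for $i\notin J$ and $(a_i^*,b_i^*)=(b_i,1)$ for $i\in J$. By Property 1(b),

$$P_B(a^*,b^*)=c_Je^{\Phi_{14s}(z^*)},\qquad c_J>0.$$

Call $i$ *ordinary* if $i\notin J$ and $14s\le u_i^*\le s/\sqrt{\eta_0}$. For such $i$, we have $\beta_i\le1$ and $\beta_i+\lambda\le37s^2/(u_i^*)^2\le b_i$. Thus

$$(1+\lambda\beta_i,\ \beta_i+\lambda)\le(1+\eta_0)(a_i^*,b_i^*).$$

For every other $i$, the same inequality holds with the factor $(1+\beta_i)/b_i=e^{O(L')}$ in place of $1+\eta_0$.

At most $\eta_0R^2/s^2=k$ indices have $u_i^*>s/\sqrt{\eta_0}$. By (7) and (15), all but $O(kL)$ indices are therefore ordinary. Property 1(a) now yields

$$\Theta\le\Phi_{14s}(z^*)+n\eta_0+O(kLL')+|J|\ln(1/\lambda)=O(kLL').\qquad∎$$

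Monotonicity and the convexity of $V$ transfer this bound to the path. This is the main estimate: $k$ takes the place that $n$ has for the logarithmic barrier.

**Proposition 2.** *Let $(u,v)$ be a center for a pair $(\eta,\mu)$ on leg (I) or (II), and put $t=\eta/\eta_0$.*

(a) *$\sum_i\omega_i(u)=O(kL(L+\ln(1/t)))$. On leg (II), the same bound holds for $\eta\|u+v\|^2/\mu$.*

(b) *If $t\le1/2$, then $u_i\ge\tau/(8n^2)$ for $i\notin J$, and $u_i\le8n\mu/\tau$ for $i\in J$.*

*Proof.* Put $u^\circ=t\hat u+(1-t)u^*$, $v^\circ=(1-t)v^*$, $\zeta=u+v$ and $\zeta^\circ=u^\circ+v^\circ$. By (14) and $\eta$-feasibility,

$$(u-u^\circ)-(v-v^\circ)=B\big((1-\eta)(\zeta-\zeta^\circ)+\eta(\hat u-\zeta^\circ)\big).$$

Property 1(d) gives

$$\langle u^\circ-u,v\rangle+\langle u,v^\circ\rangle+\frac\eta4\|\zeta-\zeta^\circ\|^2\le\langle u^\circ,v^\circ\rangle+\frac\eta4\|\hat u-\zeta^\circ\|^2.$$

By Lemma 1, the right-hand side is at most $(1-t)\eta R^2/2$. This vanishes on leg (I), and it is at most $k\mu$ on leg (II). Since $uv=\mu\,\omega(u)$, we obtain

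$$\sum_i\omega_i\Big(\frac{u_i^\circ}{u_i}-1\Big)+\frac{\langle u,v^\circ\rangle}\mu+\frac\eta{4\mu}\|\zeta-\zeta^\circ\|^2\le k.\tag{17}$$

(a) We use the convexity of $V$ in $\ln u$, the bound $V\ge0$, and the inequality $\ln(x/3)\le x-2$. They give

$$\begin{aligned}V(u^\circ/3)&\ge V(u)-\sum_i\Big(\omega_i-\frac1n\Big)\ln\frac{u_i^\circ}{3u_i}\\&\ge\sum_i\Big(\omega_i-\frac1n\Big)\Big(2-\frac{u_i^\circ}{u_i}\Big)\\&\ge\sum_i\omega_i-\sum_i\omega_i\Big(\frac{u_i^\circ}{u_i}-1\Big)-2.\end{aligned}$$

Combining this with (17), we get

$$\sum_i\omega_i+\frac\eta{4\mu}\|\zeta-\zeta^\circ\|^2\le V(u^\circ/3)+k+2.$$

Apply Lemma 7. On leg (II), use also $\eta\|\zeta^\circ\|^2/\mu\le4\eta R^2/\mu=4k$.

(b) Since $k+\sum_i\omega_i\le4n$, (17) gives $\omega_iu_i^\circ/u_i\le4n$ and $u_iv_i^\circ\le4n\mu$. Now $\omega_i\ge1/n$. Moreover, $u_i^\circ\ge\tau/2$ for $i\notin J$, and $v_i^\circ\ge\tau/2$ for $i\in J$. ∎

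## 6. The two-phase method and its complexity

The method receives $C$, $r$, $\sigma$, $R$ and $\delta$. Dividing $r$ and $R$ by $\sigma$, we assume that $\sigma=1$. Given $k$, define $s$ and $\eta_0$ by (13). Let $c_2$, and then $c_3$, be sufficiently large absolute constants, and put

$$\mu_{\min}:=e^{-c_2L},\qquad \chi:=\frac1{c_3L^6\sqrt k}.$$

Let $j$ be the least integer with $s^2(1+\chi)^{-j}\le\mu_{\min}$. In place of $\omega(u)$, the method uses an approximation $\tilde\omega(u)$ of relative accuracy $e^{-c_2L}$. Since $\omega_i\ge1/n$, Property 2(b) provides one in $\tilde O(1)$ rounds.

1. Starting from $z=0$, repeat $z\leftarrow(1-\eta_0)C|z|+r$ for $\lceil\eta_0^{-1}\ln(4R/\tau)\rceil$ iterations. Let $S$ be the signature of the result, $D=(1-\eta_0)SC$, and $\hat u=(I-D)^{-1}Sr$.
2. Set $\eta=\eta_0$, $\ \mu=s^2(1+\chi)^{-j}$, $\ v=\mu\,\tilde\omega(\hat u)/\hat u$, and $u=\hat u+Tv$.
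3. Take $j$ steps along leg (I), each multiplying $\mu$ by $1+\chi$. Then take $j$ steps along leg (II), each dividing $\eta$ and $\mu$ by $1+\chi$.
4. Obtain $S^*$ from $S$ by reversing the signs at the indices with $u_i<\sqrt\mu$. Return $(I-CS^*)^{-1}r$ if it solves (2).

The method reports failure if an operation is undefined or the final test fails. We can now prove the main result.

**Proposition 3.** *Let $\|C\|\le1$, and let $r$ be Gaussian with arbitrary mean and covariance at least $\sigma^2I$.*

(a) *Let $\sqrt n\le R/\sigma\le n^{3/4}$, and take $k=(nR/\sigma)^{4/7}$. The method stops within $\tilde O((nR/\sigma)^{2/7})$ rounds. With probability at least $1-\delta$, either it returns an exact solution of (2), or (2) has no solution of norm at most $R$.*

(b) *Suppose that $C$ is also symmetric positive semidefinite and that $\sqrt n\le R/\sigma\le n$. Take $k=(nR/\sigma)^{1/2}$, and use an accelerated projected gradient method in Step 1. Then the same conclusion holds with $\tilde O((nR/\sigma)^{1/4})$ rounds.*

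*Proof.* Take $\sigma=1$. In both cases $1\le k\le n$. Suppose that the event of Proposition 1 occurs and that (2) has a solution $z^*$ with $\|z^*\|\le R$.

*Step 1.* Since $\|\hat z\|\le2R$, the iteration ends within $\tau/2$ of $\hat z$. By (7), $S$ is the signature of $\hat z$, and so $\hat u=|\hat z|$. Section 5 therefore applies.

*Step 2.* Put $h=Tv/\hat u$. From $\|T\|\le2/\eta_0\le2n^4$ we get $\|h\|=O(n^5\mu_{\min}/\tau^2)$. For large $c_2$, the pair $(u,v)$ is thus $\eta_0$-feasible. We have $uv/\mu=(\mathbf 1+h)\tilde\omega(\hat u)$, so Lemma 4(b) gives

$$\theta(u,v,\mu)=O\big(\sqrt n\,(L^2\|h\|+e^{-c_2L})\big)\le\theta_0.$$

*Step 3.* We show by induction that every iterate is feasible with proximity at most $\theta_0$. Throughout, $\eta/\eta_0\ge\mu_{\min}/2$. Hence Lemma 6 and Proposition 2(a) give, at the current iterate,

$$\sum_i\omega_i(u)=O(kL^2),\qquad\text{and on leg (II)}\quad \eta\|u+v\|^2/\mu=O(kL^2).$$

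The turning point $(\eta_0,s^2)$ belongs to both legs.

In the notation of Lemma 5,

$$\theta(u,v,\mu_+)\le(1+\chi)\theta_0+\chi\Big(\sum_i\omega_i\Big)^{1/2}.$$

Moreover, $\nu=0$ on leg (I), and $\nu=\frac\chi2\sqrt{\eta/\mu}\,\|u+v\|$ on leg (II). For large $c_3$, it follows that

$$\epsilon\le\theta_0+O(\chi\sqrt k\,L^{3/2})+\|\rho\|_u^*\le\theta_0+\frac{\theta_0}{8\kappa}+\|\rho\|_u^*.$$

Using $\tilde\omega$ in place of $\omega$ amounts to taking $\rho=(\tilde\omega-\omega)(\mathbf 1-\kappa h)$ in (16). By Lemma 5(a),

$$\|\rho\|_u^*\le e^{-c_2L}(\sqrt{3n}+\epsilon).$$

Since $\epsilon\le1+\|\rho\|_u^*$, a large $c_2$ ensures that $\|\rho\|_u^*\le\theta_0/(8\kappa)$. By Lemma 5(b), the new pair is feasible and its proximity is at most

$$\Big(1-\frac1{2\kappa}\Big)\Big(1+\frac1{4\kappa}\Big)\theta_0+\frac{\theta_0}{4\kappa}\le\theta_0.$$

*Step 4.* For large $c_2$, the final parameters satisfy $\eta/\eta_0\le1/2$ and $\sqrt\mu<\tau/(16n^2)$. Lemma 6 and Proposition 2(b) give

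$$u_i\ge\frac{\tau}{16n^2}>\sqrt\mu\quad(i\notin J),\qquad u_i\le\frac{16n\mu}\tau<\sqrt\mu\quad(i\in J).$$

Thus $S^*$ is the signature of $z^*$. Since $z^*$ is regular, the method returns it.

*Number of rounds.* Step 1 takes $O(L/\eta_0)$ rounds. Step 3 has $2j=O(L^7\sqrt k)$ steps, each taking $\tilde O(1)$ rounds. By (13), $1/\eta_0=n^2R^2/k^3$. In case (a) this equals $\sqrt k=(nR)^{2/7}$, which proves (a).

In case (b), $1/\eta_0=k$. Equation (6) is the LCP with the symmetric matrix

$$(I+(1-\eta_0)C)^{-1}(I-(1-\eta_0)C),$$

whose eigenvalues lie in $[\eta_0/2,1]$. Nesterov's method for the corresponding strongly convex quadratic program on $\mathbb R^n_+$ converges linearly with factor $1-\sqrt{\eta_0/2}$ in objective value [15, Section 2.2]. Started at the origin, it determines $\hat z$ to within $\tau/2$ in $O(L/\sqrt{\eta_0})=O(L\sqrt k)$ iterations. This proves (b). ∎

We next state the result in terms of the original data. Below, "perturbed" means that independent $N(0,\sigma^2)$ variables are added to the entries of a fixed vector.

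**Corollary 1.** *The conclusion of Proposition 3(a), with its range of $R/\sigma$ and with $R$ bounding $\|(x,y)\|$, holds for*

(a) *every monotone LCP with $\|M\|\le1$ and $q$ perturbed;*

(b) *every LP (4) with $\|A\|\le1$ and $b,c$ perturbed.*

*If $M$ in (a) is symmetric, then the conclusion of Proposition 3(b) holds in its range.*

*Proof.* In (3), the covariance of $r$ is at least $4\sigma^2(1+\|M\|)^{-2}I$, and $C$ is symmetric positive semidefinite when $0\preceq M\preceq I$. In (5), the covariance is $4\sigma^2(A^T(AA^T)^{-2}A+Q)\succeq4\sigma^2I$. ∎

For problems on a box, the bound on the solution is automatic. The next result covers box-constrained convex quadratic programs and bilinear zero-sum games on boxes.

**Corollary 2.** *Let $M\in\mathbb R^{d\times d}$ satisfy $M+M^T\succeq0$ and $\|M\|\le1$, and put $n=2d$. Let $b$ be a perturbation of $\mathbf 1$, and let $c$ be a perturbation of a vector in $[-1,1]^d$, where*

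$$5n^{-1/4}\le\sigma\le(2\ln(4n/\delta))^{-1/2}.$$

*With probability at least $1-\delta$, the variational inequality for $\xi\mapsto M\xi+c$ on the box $[0,b]$ is solved exactly in $\tilde O(n^{3/7}\sigma^{-2/7})$ rounds.*

*Proof.* With a multiplier for the upper bounds, the problem is the monotone LCP with matrix $\begin{bmatrix}M&I\\-I&0\end{bmatrix}$ and vector $(c,b)$. This matrix has norm at most 2, so the covariance of $r$ is at least $(2\sigma/3)^2I$.

With probability at least $1-\delta/2$, no noise term exceeds 1 in absolute value. The box is then nonempty, and a solution $\xi$ exists. It gives an LCP solution of squared norm

$$\|\xi\|^2+\|b-\xi\|^2+\|M\xi+c\|^2\le20d.$$

Apply Proposition 3(a) with $R=\sqrt{10n}$, noise level $2\sigma/3$, and failure probability $\delta/2$. ∎

## 7. Conclusions and final remarks

For monotone linear complementarity problems with sufficiently noisy right-hand sides, a first phase with one factorization reduces the exponent in the number of Newton steps, whatever the matrix. When $R/\sigma=O(\sqrt n)$, the exponent drops from $1/2$ to $3/7$, and to $3/8$ for symmetric LCP. Since matrices can be inverted in polylogarithmic arithmetic depth [7], the same bounds hold for parallel depth with polynomial work in the real-number model.

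The result has three limitations. First, it counts rounds of dense linear algebra, and so does not improve the best sequential running time for LP [5]. Second, it gives no gain in the general case once $R/\sigma$ reaches $n^{3/4}$, and in particular none for noiseless data. Third, for LP it improves on [11] only when $\min\{m,n-m\}$ exceeds $(nR/\sigma)^{4/7}$. We have not tested the method numerically, and its logarithmic factors are large.

Finally, we have not treated second-order cone blocks of dimension three or more, which are the main concern of [4]. When both vectors of such a block lie on the boundary of the cone, their common frame rotates along the path, and no fixed exchange of coordinates plays the role of $S$. Whether the exponent $1/2$ can be improved in that setting remains open.

## References

1. Anagnostides, I., Sandholm, T.: Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis. arXiv:2410.21636 (2024)
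2. Bach, E., Black, A.E., Huiberts, S., Kafer, S.: Beyond smoothed analysis: analyzing the simplex method by the book. Preprint (2025)
3. Chen, B., Harker, P.T.: A non-interior-point continuation method for linear complementarity problems. SIAM J. Matrix Anal. Appl. **14**, 1168–1190 (1993)
4. Chen, J.-S., Tseng, P.: An unconstrained smooth minimization reformulation of the second-order cone complementarity problem. Math. Program. **104**, 293–327 (2005)
5. Cohen, M.B., Lee, Y.T., Song, Z.: Solving linear programs in the current matrix multiplication time. J. ACM **68**, Article 3 (2021)
6. Cohen, M.B., Peng, R.: $\ell_p$ row sampling by Lewis weights. In: Proc. STOC (2015)
7. Csanky, L.: Fast parallel matrix inversion algorithms. SIAM J. Comput. **5**, 618–623 (1976)
8. Dunagan, J., Spielman, D.A., Teng, S.-H.: Smoothed analysis of condition numbers and complexity implications for linear programming. Math. Program. **126**, 315–350 (2011)
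9. Fazel, M., Lee, Y.T., Padmanabhan, S., Sidford, A.: Computing Lewis weights to high precision. In: Proc. SODA (2022)
10. Kojima, M., Mizuno, S., Yoshise, A.: A polynomial-time algorithm for a class of linear complementarity problems. Math. Program. **44**, 1–26 (1989)
11. Lee, Y.T., Sidford, A.: Solving linear programs with $\sqrt{\mathrm{rank}}$ linear system solves. arXiv:1910.08033 (2019)
12. Lions, P.-L., Mercier, B.: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. **16**, 964–979 (1979)
13. Mądry, A.: Navigating central path with electrical flows: from flows to matchings, and back. In: Proc. FOCS (2013)
14. Mizuno, S., Todd, M.J., Ye, Y.: On adaptive-step primal-dual interior-point algorithms for linear programming. Math. Oper. Res. **18**, 964–981 (1993)
15. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer, Boston, 2004
16. Renegar, J.: A polynomial-time algorithm, based on Newton's method, for linear programming. Math. Program. **40**, 59–93 (1988)
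17. Spielman, D.A., Teng, S.-H.: Smoothed analysis of termination of linear programming algorithms. Math. Program. **97**, 375–404 (2003)
18. Vaidya, P.M.: A new algorithm for minimizing convex functions over convex sets. Math. Program. **73**, 291–341 (1996)
19. Vladu, A.: Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices. In: Proc. STOC (2025)
20. Xiong, Z.: High-probability polynomial-time complexity of restarted PDHG for linear programming. arXiv:2501.00728 (2025)
21. Ye, Y.: Toward probabilistic analysis of interior-point algorithms for linear programming. Math. Oper. Res. **19**, 38–52 (1994)
22. Zhao, Y.-B., Li, D.: On a new homotopy continuation trajectory for nonlinear complementarity problems. Math. Oper. Res. **26**, 119–146 (2001)
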